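\documentclass[11pt,fleqn,leqno]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{summary}[theorem]{Summary}

\newcommand{\C}{\mathbb C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\wA}{\widetilde A}
\newcommand{\wB}{\widetilde B}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\disc}{disc}

\title{Rank-completing perturbations of singular pencils:\\
a short proof by factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hochstenbach, Mehl, and Plestenjak have shown that a generic rank-completing
perturbation of a square singular pencil preserves the regular part, provided
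that the prescribed eigenvalues differ from the original ones, and that the
eigenvectors reveal which eigenvalues are the original ones. We give a short
proof of their complete result, including multiple and infinite eigenvalues.
The perturbed pencil is written as a product of three square matrices. Its
canonical form, the orthogonality relations, and the dependence on the
perturbation parameter can all be read off from this product.
\end{abstract}

\section{Introduction}
\label{sec:intro}
We consider complex $n\times n$ pencils $A-\lambda B$ whose \emph{normal rank}
$\max_{\zeta\in\C}\rank(A-\zeta B)$ equals $n-k$ for some $k\ge1$. Such a pencil
is singular. Its finite eigenvalues are the points $\lambda_0$ with
$\rank(A-\lambda_0B)<n-k$, and $\infty$ is an eigenvalue if $\rank B<n-k$.

The classical way to compute these eigenvalues is to deflate the singular part
by a staircase algorithm \cite{VD79}. Hochstenbach, Mehl, and Plestenjak
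\cite{HMP19} proposed instead to solve one regular eigenvalue problem, obtained
by the \emph{rank-completing perturbation}
\begin{equation}\label{eq:pert}
\wA-\lambda\wB:=A-\lambda B+\tau\,U D(\lambda)V^*,\qquad
D(\lambda):=D_A-\lambda D_B .
\end{equation}
Here $U,V\in\C^{n,k}$, $\tau\in\C\setminus\{0\}$, and $D(\lambda)$ is a regular
$k\times k$ pencil that has no eigenvalue in common with $A-\lambda B$. Their main
result \cite[Thms.~4.3 and 4.6, Summary~4.7]{HMP19} states that, for generic $U$
and $V^*$, the spectrum of \eqref{eq:pert} consists of the \emph{true} eigenvalues
of $A-\lambda B$ with their Jordan structure, the \emph{prescribed} eigenvalues of
$D(\lambda)$, and simple \emph{random} eigenvalues. The groups are told apart by
whether $V^*x$ and $U^*y$ vanish for right and left eigenvectors $x$ and $y$.
This result underlies the projection and augmentation methods of \cite{HMP23} and
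the analysis in \cite{KP24}; see \cite[Sec.~14.4.2]{EKN26} for a recent survey.

The proof in \cite{HMP19}, which extends a rank-one argument from \cite{MMW17},
has several stages. First, the components of $U$ in the regular part are
eliminated by solving a linear system with Kronecker product structure. A
determinant computation and a block decoupling then split off the regular part,
with M\"obius transformations taking care of the eigenvalues $0$ and $\infty$.
Next, the new eigenvalues are constructed from null vectors of $A-\lambda B$.
Finally, their eigenvectors are analyzed by determining the Kronecker form of an
auxiliary singular pencil in the variable $\tau$. The Hermitian version in
\cite{HMP24} uses the same type of elimination. A second proof, developed for
matrix polynomials in \cite[Thm.~3.2]{HMP25}, replaces the elimination by minimal
bases and the index sum theorem. It still needs the auxiliary pencil, and it
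assumes that the true eigenvalues are semisimple and the prescribed ones simple.

In this paper we prove the full result of \cite{HMP19} from one identity. The
Kronecker form gives a rank factorization
$A-\lambda B=F(\lambda)K(\lambda)G(\lambda)$, where $K(\lambda)$ has size $n-k$
and carries the regular part. The \emph{key observation} is that $U$ and $V^*$
complete the outer factors to square matrices:
\[
\wA-\lambda\wB=
\begin{bmatrix}F(\lambda)&U\end{bmatrix}
\begin{bmatrix}K(\lambda)&0\\0&\tau D(\lambda)\end{bmatrix}
\begin{bmatrix}G(\lambda)\\V^*\end{bmatrix}.
\]
Each of $U$, $V$, and $\tau$ occurs in only one factor, and generically no two
factors are singular at the same point. This makes the elimination, the
decoupling, the auxiliary pencil, and the counting of eigenvalues unnecessary.
The only canonical form results that we use are those of Kronecker and
Weierstrass.

Some ingredients are known. Three-factor rank factorizations of polynomial
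matrices are studied in \cite{DDV23}; see also \cite[Thm.~4.3]{BDMR25}. Our one
genericity lemma is a variant of \cite[Lemma~4.5]{HMP19}. We prove it by the same
discriminant argument, together with the idea of Boley and Van Dooren \cite{BVD94}
of placing zeros by appending rows to singular blocks. What appears to be new is
the completed factorization and the derivation of the theorem from it.

Section~\ref{sec:prelim} recalls the classical facts that we need.
Section~\ref{sec:main} contains the theorem and its proof, Section~\ref{sec:ex}
gives an example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}
Two pencils are \emph{strictly equivalent} if one arises from the other by left
and right multiplication with constant nonsingular matrices. We write
$L_j(\lambda)=[0\ \,I_j]-\lambda\,[I_j\ \,0]$ for the singular block of size
$j\times(j+1)$, $j\ge0$. Empty matrices are allowed, and the $0\times0$ matrix has
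determinant one.

\begin{theorem}[Kronecker canonical form {\cite[Ch.~XII]{Gan59}}]\label{thm:kcf}
For an $n\times n$ pencil $A-\lambda B$ of normal rank $n-k$ there are nonsingular
$P,Q\in\C^{n,n}$ such that
\begin{equation}\label{eq:kcf}
A-\lambda B=P\,\diag\big(R(\lambda),S_r(\lambda),S_l(\lambda)\big)\,Q,
\end{equation}
where $R(\lambda)$ is a regular pencil, $S_r=\diag(L_{m_1},\dots,L_{m_k})$, and
$S_l=\diag(L_{n_1}^\top,\dots,L_{n_k}^\top)$.
\end{theorem}

The pencil $R(\lambda)$ is the \emph{regular part}, and it has the same
eigenvalues as $A-\lambda B$. The $m_i$ and $n_i$ are the right and left
\emph{minimal indices}. We put
\[
M:=m_1+\dots+m_k,\qquad N:=n_1+\dots+n_k,\qquad r:=n-k-M-N .
\]
Then $R$ is $r\times r$, $S_r$ is $M\times(M+k)$, and $S_l$ is $(N+k)\times N$.
At every point of $\C$, $S_r$ has full row rank and $S_l$ has full column rank.

Let $X(\lambda)$ be a square matrix polynomial with $\det X\not\equiv0$, and let
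$\lambda_0\in\C$. Denote by $d_j$ the least order of vanishing at $\lambda_0$ of
the $j\times j$ minors of $X$, with $d_0=0$. The positive differences
$d_j-d_{j-1}$ are the \emph{partial multiplicities} of $X$ at $\lambda_0$. For a
pencil they are the sizes of the Jordan blocks for $\lambda_0$. They do not change
if $X$ is multiplied on either side by a matrix polynomial that is nonsingular at
$\lambda_0$. Indeed, by the Cauchy--Binet formula no $d_j$ can decrease under
multiplication by a matrix that is analytic at $\lambda_0$, and this applies both
to the multiplier and to its inverse. The partial multiplicities of a pencil
$X_A-\lambda X_B$ at $\infty$ are those of its \emph{reversal} $\mu X_A-X_B$ at
$\mu=0$.

\begin{theorem}[Weierstrass {\cite[XII.2, Thm.~2]{Gan59}}]\label{thm:wei}
Two regular pencils of the same size are strictly equivalent if and only if they
have the same partial multiplicities at every point of $\C\cup\{\infty\}$.
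\end{theorem}

As in \cite{HMP19}, a set of pairs $(U,V^*)\in\C^{n,k}\times\C^{k,n}$ is
\emph{generic} if its complement lies in the zero set of a nonzero polynomial in
the entries of $U$ and $V^*$.

\section{Rank-completing perturbations of singular pencils}
\label{sec:main}
We distribute the three blocks of \eqref{eq:kcf} over three factors:
\begin{align}
F(\lambda)&:=P\,\diag\big(I_r,\,I_M,\,S_l(\lambda)\big),\nonumber\\
K(\lambda)&:=\diag\big(R(\lambda),\,I_M,\,I_N\big),\label{eq:FKG}\\
G(\lambda)&:=\diag\big(I_r,\,S_r(\lambda),\,I_N\big)\,Q.\nonumber
\end{align}
At every point of $\C$, the $n\times(n-k)$ matrix $F$ has full column rank and the
$(n-k)\times n$ matrix $G$ has full row rank. We complete them to the $n\times n$
matrices
\[
\cF(\lambda):=\begin{bmatrix}F(\lambda)&U\end{bmatrix},\qquad
\cG(\lambda):=\begin{bmatrix}G(\lambda)\\V^*\end{bmatrix},
\]
and put $f:=\det\cF$ and $g:=\det\cG$. Thus $f$ does not depend on $V$, $g$ does
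not depend on $U$, and neither depends on $\tau$ or $D$.

\begin{proposition}\label{prop:fact}
For all $U$, $V$, $D$, and $\tau$, the pencil \eqref{eq:pert} satisfies
\begin{equation}\label{eq:fact}
\wA-\lambda\wB=\cF(\lambda)
\begin{bmatrix}K(\lambda)&0\\0&\tau D(\lambda)\end{bmatrix}\cG(\lambda).
\end{equation}
In particular,
\begin{equation}\label{eq:det}
\det(\wA-\lambda\wB)=\tau^k f(\lambda)\,g(\lambda)\,\det R(\lambda)\,\det D(\lambda).
\end{equation}
\end{proposition}

\begin{proof}
The right-hand side of \eqref{eq:fact} is $FKG+\tau\,UDV^*$, and
$FKG=A-\lambda B$ by \eqref{eq:kcf}.
\end{proof}

Genericity is needed only to keep the roots of $f$ and $g$ apart from each other
and from the true and prescribed eigenvalues.

\begin{lemma}\label{lem:gen}
Let $\Sigma\subset\C$ be finite. The set $\Omega$ of all $(U,V^*)$ for which
$\deg f=N$, $\deg g=M$, and the roots of $fg$ are simple and lie outside $\Sigma$
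is generic.
\end{lemma}

\begin{proof}
Let $U_0$ consist of the last $N+k$ rows of $P^{-1}U$, and let $V_0^*$ consist of
the $M+k$ columns of $V^*Q^{-1}$ that correspond to $S_r$. Expanding along the
identity blocks in \eqref{eq:FKG} gives
\begin{equation}\label{eq:fg}
f(\lambda)=\det P\cdot\det\begin{bmatrix}S_l(\lambda)&U_0\end{bmatrix},\qquad
g(\lambda)=\pm\det Q\cdot\det\begin{bmatrix}S_r(\lambda)\\V_0^*\end{bmatrix}.
\end{equation}
Hence $\deg f\le N$ and $\deg g\le M$. Let $c$ be the coefficient of
$\lambda^{M+N}$ in $h:=fg$. Then $\Omega$ is the set where
\[
c\cdot\disc(h)\cdot\prod_{\sigma\in\Sigma}h(\sigma)\ne0 .
\]
Here $\disc$ is the discriminant for degree $M+N$, taken to be $1$ if $M+N\le1$.
The left-hand side is a polynomial in the entries of $U$ and $V^*$, so it suffices
to find one pair in $\Omega$.

For $p(\lambda)=p_0+p_1\lambda+\dots+p_m\lambda^m$ we have the companion identity
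\[
\det\begin{bmatrix}L_m(\lambda)\\ p_0\ \cdots\ p_m\end{bmatrix}=(-1)^m\,p(\lambda).
\]
(For $j=1,\dots,m$, add $\lambda^j$ times column $j+1$ to the first column, and
expand along that column.) Choose $V_0^*$ block diagonal, with its $i$th block the
coefficient row of a monic polynomial of degree $m_i$. After a row permutation,
the second matrix in \eqref{eq:fg} is block diagonal, so $g$ is a nonzero constant
times the product of these $k$ polynomials. Thus $g$ can be given any $M$ roots.
By transposition, a choice of $U_0$ gives $f$ any $N$ roots. Taking $M+N$ distinct
roots outside $\Sigma$ yields a pair in $\Omega$.
\end{proof}

We now come to the main result. For $\lambda_0\in\C$ let
$\cN_r(\lambda_0):=\ker(\wA-\lambda_0\wB)$ and
$\cN_l(\lambda_0):=\ker\big((\wA-\lambda_0\wB)^*\big)$, and let
$\cN_r(\infty):=\ker\wB$ and $\cN_l(\infty):=\ker\wB^*$. The nonzero elements of
these spaces are the right and left eigenvectors of \eqref{eq:pert}.

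\begin{theorem}[{\cite[Thms.~4.3 and 4.6]{HMP19}}]\label{thm:main}
Let $A-\lambda B$ be an $n\times n$ singular pencil of normal rank $n-k$ with
regular part $R(\lambda)$, whose right and left minimal indices sum to $M$ and
$N$, respectively. Let $D(\lambda)$ be a regular $k\times k$ pencil that shares no
finite or infinite eigenvalue with $A-\lambda B$. Then for every $(U,V^*)$ in a
generic set there are pairwise distinct numbers
$\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_N\in\C$, none of them an eigenvalue
of $A-\lambda B$ or of $D(\lambda)$, such that the following holds for all
$\tau\ne0$.
\begin{enumerate}
\item The pencil \eqref{eq:pert} is regular and strictly equivalent to
\[
T(\lambda):=\diag\big(R(\lambda),\,D(\lambda),\,R_{\rm ran}(\lambda)\big),
\]
where
$R_{\rm ran}(\lambda):=\diag(\alpha_1,\dots,\alpha_M,\beta_1,\dots,\beta_N)-\lambda I$.

\item If $\lambda_0\in\C\cup\{\infty\}$ is an eigenvalue of $A-\lambda B$, then
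$\cN_r(\lambda_0)$ and $\cN_l(\lambda_0)$ do not depend on $\tau$. All right and
left eigenvectors $x$ and $y$ for $\lambda_0$ satisfy $V^*x=0$ and $U^*y=0$.

\item If $\lambda_0\in\C\cup\{\infty\}$ is an eigenvalue of $D(\lambda)$, then
$\cN_r(\lambda_0)$ and $\cN_l(\lambda_0)$ do not depend on $\tau$. All right and
left eigenvectors $x$ and $y$ for $\lambda_0$ satisfy $V^*x\ne0$ and $U^*y\ne0$.

\item The space $\cN_r(\alpha_i)$ does not depend on $\tau$, and $V^*x=0$ for its
elements $x$. The space $\cN_l(\alpha_i)$ is spanned by a vector $y$ with
$y^*=w^*+\tau z^*$ and $U^*y\ne0$, where $w$ and $z$ do not depend on $\tau$.

\item The space $\cN_l(\beta_i)$ does not depend on $\tau$, and $U^*y=0$ for its
elements $y$. The space $\cN_r(\beta_i)$ is spanned by a vector $x=w+\tau z$ with
$V^*x\ne0$, where $w$ and $z$ do not depend on $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gen} with $\Sigma$ the set of finite eigenvalues of $R$ and
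$D$, and let $(U,V^*)\in\Omega$. Let the $\alpha_i$ be the roots of $g$ and the
$\beta_i$ the roots of $f$. Then for each $\lambda_0\in\C$,
\begin{equation}\label{eq:one}
\text{at most one of }\ \cF(\lambda_0),\ K(\lambda_0),\ D(\lambda_0),\
\cG(\lambda_0)\ \text{ is singular.}
\end{equation}

The point $\infty$ needs no separate argument. If we replace $R$, $S_r$, $S_l$,
and $D$ by their reversals, then \eqref{eq:fact} becomes a factorization of
$\mu\wA-\wB$. By \eqref{eq:fg}, its outer factors have the determinants
$\mu^Nf(1/\mu)$ and $\mu^Mg(1/\mu)$. These are nonzero at $\mu=0$ because
$\deg f=N$ and $\deg g=M$. At $\mu=0$ the reversal of $R_{\rm ran}$ is nonsingular
too, and by hypothesis at most one of the reversals of $R$ and $D$ is singular. So
everything that we prove below for a finite point that is not a root of $fg$
applies to the reversals at $\mu=0$.

1) By \eqref{eq:det} the pencil is regular, and each root of $fg$ is a simple
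eigenvalue of it, as it is of $T$. At any other point, $\cF$, $\cG$, and
$R_{\rm ran}$ are nonsingular. Hence, by \eqref{eq:fact}, both $\wA-\lambda\wB$
and $T$ have there the partial multiplicities of $\diag(R,D,I_{M+N})$.
Theorem~\ref{thm:wei} now gives 1).

For 2)--5) we first treat right eigenvectors. All matrices are evaluated at the
eigenvalue $\lambda_0$ in question.

2)--4) In these cases the singular matrix in \eqref{eq:one} is $K$, $D$, or $\cG$,
respectively. So $\cF$ is nonsingular, and \eqref{eq:fact} gives
\begin{equation}\label{eq:ker}
\cN_r(\lambda_0)=\{x:\ KGx=0,\ DV^*x=0\},
\end{equation}
which does not depend on $\tau$. Let $x$ be a nonzero vector in this space. In 2)
and 4), $D$ is nonsingular, so $V^*x=0$. In 3), $K$ and $\cG$ are nonsingular, so
$Gx=0$ and $\cG x\ne0$, which forces $V^*x\ne0$.

5) Here only $\cF$ is singular. Choose $p\in\C^{n-k}$ and $q\in\C^k$, not both
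zero, with $Fp+Uq=0$. Since $F$ has full column rank, $q\ne0$. The vector
\[
x:=\cG^{-1}\begin{bmatrix}\tau K^{-1}p\\ D^{-1}q\end{bmatrix}
\]
has the form $w+\tau z$ and satisfies $V^*x=D^{-1}q\ne0$. By \eqref{eq:fact},
$(\wA-\lambda_0\wB)\,x=\tau\,(Fp+Uq)=0$. As the eigenvalue is simple, $x$ spans
$\cN_r(\lambda_0)$.

For left eigenvectors, take conjugate transposes in \eqref{eq:fact}:
\[
(\wA-\lambda_0\wB)^*=\begin{bmatrix}G^*&V\end{bmatrix}
\begin{bmatrix}K^*&0\\0&\overline\tau D^*\end{bmatrix}
\begin{bmatrix}F^*\\U^*\end{bmatrix}.
\]
This product has the same form, and $G^*$ has full column rank. The two preceding
paragraphs therefore apply with $U$ and $V$ interchanged, the $\alpha_i$ and
$\beta_i$ interchanged, and $\tau$ replaced by $\overline\tau$. This proves the
remaining statements.
\end{proof}

\begin{summary}
Under the assumptions of Theorem~\ref{thm:main} and for $(U,V^*)\in\Omega$, the
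type of an eigenvalue of \eqref{eq:pert} is decided by which matrix in
\eqref{eq:one} is singular. Counting with multiplicities, we obtain the
classification of \cite[Summary~4.7]{HMP19}:
\begin{center}
\begin{tabular}{l|c|c|c|c}\hline
Eigenvalue & Singular matrix & Number & $V^*x$ & $U^*y$\\ \hline
True & $K$ & $r$ & $=0$ & $=0$\\
Prescribed & $D$ & $k$ & $\ne0$ & $\ne0$\\
Random, $\alpha_i$ & $\cG$ & $M$ & $=0$ & $\ne0$\\
Random, $\beta_i$ & $\cF$ & $N$ & $\ne0$ & $=0$\\ \hline
\end{tabular}
\end{center}
\end{summary}

\begin{remark}
Theorem~\ref{thm:main} contains all assertions of the two theorems in
\cite{HMP19}. Part~1) gives Theorem~4.3(1) there, with
$R_{\rm new}=\diag(D,R_{\rm ran})$, as well as the multiplicities in Theorem~4.6.
Part~2) gives Theorem~4.3(2)--(3), and parts 3)--5) give the eigenvector
statements of Theorem~4.6.

Two details deserve mention. First, $D(\lambda)$ may be any regular pencil whose
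spectrum avoids that of $A-\lambda B$. Theorem~4.3 is stated in this generality,
but its original proof covers only diagonalizable $D(\lambda)$; see
\cite[Rem.~3.4]{HMP23}. Second, the left eigenvector in 4) is called a linear
function of $\tau$ in \cite{HMP19}. For nonreal $\tau$ this has to be read as a
statement about the row vector $y^*$, which is also what the equations in that
proof give.
\end{remark}

\begin{remark}
The set $\Omega$ used in the proof cannot be enlarged. Suppose that 1) holds for
some $\tau\ne0$ with distinct numbers $\alpha_i,\beta_j\in\C\setminus\Sigma$. Then
\eqref{eq:det} shows that $fg$ is a nonzero constant multiple of
$\det R_{\rm ran}$, so $(U,V^*)\in\Omega$.
\end{remark}

\section{An example}
\label{sec:ex}
We illustrate the factorization with a pencil from \cite[Sec.~2]{HMP19},
\[
A-\lambda B=\begin{bmatrix}1-\lambda&0&0\\0&-\lambda&1\\0&0&0\end{bmatrix},
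\]
for which $k=r=M=1$ and $N=0$. Take $U=[u_1\ u_2\ u_3]^\top$,
$V^*=[v_1\ v_2\ v_3]$, and $D(\lambda)=\gamma-\lambda$ with $\gamma\ne1$. Then
\eqref{eq:fact} reads
\[
\wA-\lambda\wB=
\begin{bmatrix}1&0&u_1\\0&1&u_2\\0&0&u_3\end{bmatrix}
\begin{bmatrix}1-\lambda&0&0\\0&1&0\\0&0&\tau(\gamma-\lambda)\end{bmatrix}
\begin{bmatrix}1&0&0\\0&-\lambda&1\\v_1&v_2&v_3\end{bmatrix},
\]
so that $f=u_3$ and $g=-(v_2+\lambda v_3)$. The set $\Omega$ is given by
$u_3v_3\ne0$ and $\alpha:=-v_2/v_3\notin\{1,\gamma\}$. On this set the eigenvalues
are $1$, $\gamma$, and $\alpha$. By \eqref{eq:ker}, corresponding right
eigenvectors for all $\tau\ne0$ are
\[
[\,v_2+v_3\ \ {-v_1}\ \ {-v_1}\,]^\top,\qquad
[\,0\ \ 1\ \ \gamma\,]^\top,\qquad
[\,0\ \ 1\ \ \alpha\,]^\top .
\]
The first and the third satisfy $V^*x=0$, and the second does not.

\section{Conclusions}
\label{sec:concl}
A rank-completing perturbation completes a rank factorization of a singular
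pencil to a product of square matrices. The middle factor carries the true and
the prescribed eigenvalues, and the outer factors carry the random ones. Once
these spectra have been separated by one genericity argument, the theorem of
\cite{HMP19} follows by checking which factor is singular, with no restriction on
the Jordan structure of the true or the prescribed eigenvalues.

\end{document}
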